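\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\bf Near-optimal complexity of the gap function for pseudo-monotone variational inequalities in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a monotone and Lipschitz continuous variational inequality, the averaged iterates of Tseng's forward-backward-forward method reduce the dual (Minty) gap function at the rate $O(1/N)$. Under pseudo-monotonicity this method has no uniform rate for the gap. The known complexity bounds concern residuals, which in this setting control neither the gap nor the error in objective values. We determine the oracle complexity of the gap function for pseudo-monotone operators, up to logarithmic factors. On every bounded, convex and closed subset of a Hilbert space, a deterministic algorithm reaches gap $\eps$ with $\eps^{-2}\ln^{O(1)}(1/\eps)$ evaluations of the operator, without any weak continuity assumption. In dimension $d$, $d\ln^{O(1)}(1/\eps)$ evaluations suffice as well. Conversely, deterministic algorithms need $\Omega(\min\{d,\eps^{-2}\})$ evaluations, and randomized ones need $\Omega(\eps^{-2})$ in high dimension. The algorithm replaces the average over time by an average over spatial scales. Its analysis rests on a multiplicative three-point inequality for pseudo-monotone operators. The upper bounds carry over to approximate Nash equilibria of games with a pseudo-monotone operator.
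\end{abstract}

\section{Introduction and preliminaries}\label{sec:intro}

Let $C$ be a nonempty, bounded, convex and closed subset of a real Hilbert space $H$, and let $F:H\to H$ be Lipschitz continuous. We consider the variational inequality VI($F,C$):

Find $x^*\in C$ such that
\begin{equation}\label{VI}
\ip{F(x^*)}{x-x^*}\ge 0\quad\forall x\in C.
\end{equation}
The accuracy of a point $x\in C$ is commonly measured by the \emph{gap function}, also called the dual or Minty gap,
\begin{equation}\label{gap}
\Gap(x):=\sup_{w\in C}\ip{F(w)}{x-w}.
\end{equation}
This function is convex and nonnegative on $C$. If $F$ is pseudo-monotone, then its zeros in $C$ are exactly the solutions of \eqref{VI}. We ask how many evaluations of $F$ are needed to make it small.

For monotone operators the answer is classical. One can use the extragradient method \cite{Korpelevich} or Tseng's forward-backward-forward method \cite{Tseng}, which with relaxation parameters reads
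\begin{equation}\label{FBF}
\begin{cases}
y_n=P_C(x_n-\lambda F(x_n))\\
x_{n+1}=(1-\rho_n)x_n+\rho_n\bigl(y_n+\lambda(F(x_n)-F(y_n))\bigr)
\end{cases}\quad\forall n\ge0.
\end{equation}
Without relaxation, the averages of the points $y_n$ reach gap $\eps$ after $O(1/\eps)$ iterations (\cite{Nemirovski,MonteiroSvaiter}). This order cannot be improved, already for bilinear saddle point problems (\cite{Nemirovski,OuyangXu}).

Bo\c t, Csetnek and Vuong proved in \cite{BCV} that \eqref{FBF} and its continuous counterpart converge weakly when $F$ is only pseudo-monotone on $H$ and sequentially weak-to-weak continuous. They obtained rates under strong pseudo-monotonicity, and they named ergodic rates for the gap function of minimax problems as a goal for further work. That paper is our starting point, and we study the gap function for the class of operators considered there, without the weak continuity assumption.

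The averaging argument of the monotone theory adds up the inequalities $\ip{F(w)}{y_n-w}\le\ip{F(y_n)}{y_n-w}$. Pseudo-monotonicity only relates the signs of the two sides, and signs cannot be added. Accordingly, the complexity theory for this class has dealt with residuals and with the primal gap $\sup_{w\in C}\ip{F(x)}{x-w}$. Dang and Lan \cite{DangLan} proved a bound of order $\eps^{-2}$ for these quantities. Anagnostides, Farina, Sandholm and Zhang \cite{AFSZ} obtained a bound for the primal gap which is polynomial in the dimension and in $\ln(1/\eps)$. For recent results on residuals of stochastic problems see \cite{JiLanZhu}. For monotone operators the primal gap dominates \eqref{gap}. For pseudo-monotone operators it does not, since it is small wherever $F$ happens to be small. In fact, \eqref{FBF} has no uniform rate for \eqref{gap}, even on the real line (Example \ref{ex:norate}). We are not aware of an earlier dimension-free bound for \eqref{gap}, by any method, for Lipschitz continuous pseudo-monotone operators.

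We settle the question up to logarithmic factors. Let $L,D>0$ satisfy
\begin{equation}\label{LD}
\|F(x)-F(y)\|\le L\|x-y\|\quad\forall x,y\in H,\qquad \operatorname{diam}C\le D,\qquad \sup_{x\in C}\|F(x)\|\le LD.
\end{equation}
The last condition can always be met by enlarging $L$. We show that the worst-case number of evaluations of $F$ which a deterministic algorithm needs in order to reach gap $\eps$ is
\begin{equation}\label{main}
\min\left\{\dim H,\ \Bigl(\frac{LD^2}{\eps}\Bigr)^{2}\right\}
\end{equation}
up to absolute constants and powers of $\ln(LD^2/\eps)$. The upper bounds are Theorems \ref{thm:main} and \ref{thm:finite}. The lower bound is Theorem \ref{thm:lower}, which in high dimension also covers randomized algorithms. Hence the gap function remains tractable under pseudo-monotonicity, and the price for giving up monotonicity is that the complexity is squared. Unlike a small residual, a small gap certifies approximate global optimality in minimization problems, minimax problems and games (Example \ref{ex:games}).

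The proof uses several known devices. Working only with the directions $F/\|F\|$ goes back to the quasi-convex minimization method in \cite{Nesterov84}. We project a fixed anchor onto accumulated half-spaces as Haugazeau did in \cite{Haugazeau}. We use space dilation in the manner of Shor \cite{Shor}, analyzed as in \cite{HazanAgarwalKale}. Subproblems restricted to balls serve as algorithmic steps in \cite{Carmon,Broximal}. The lower bound adapts the construction of Nemirovski and Yudin \cite{NemirovskiYudin}, with local smoothing as in \cite{GuzmanNemirovski} and random frames as in \cite{WoodworthSrebro}. The new ingredients are Lemmas \ref{lem:disc} and \ref{lem:three} and the averaging over scales in Algorithm \ref{alg:main}.

It remains to fix the terminology and the facts taken from the literature. We write $B(b,r)$ for the closed ball with center $b$ and radius $r$, $P_S$ for the projection onto a nonempty, convex and closed set $S$, and $t_+:=\max\{t,0\}$.

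\begin{Definition}
The operator $F$ is \emph{pseudo-monotone on} $S\subseteq H$ if for all $x,y\in S$
$$\ip{F(x)}{y-x}\ge0\ \Rightarrow\ \ip{F(y)}{y-x}\ge0.$$
\end{Definition}

\begin{Proposition}[\cite{CottleYao,Yao}]\label{prop:exist}
Let $S\subseteq H$ be nonempty, bounded, convex and closed, and let $F$ be continuous and pseudo-monotone on $S$. Then {\rm VI($F,S$)} has a solution. A point $x\in S$ is a solution if and only if $\ip{F(z)}{z-x}\ge0$ for all $z\in S$.
\end{Proposition}

For a nonempty, convex and closed set $S$ we will use the inequality
\begin{equation}\label{proj}
\|q-a\|^2\ge\|P_S(a)-a\|^2+\|q-P_S(a)\|^2\quad\forall a\in H\ \forall q\in S.
\end{equation}
If $\dist(b,S)\ge r>0$, then the unit vector $n(b,S)$ in the direction of $P_S(b)-b$ satisfies
\begin{equation}\label{sep}
\ip{n(b,S)}{q-b}\ge r\quad\forall q\in S.
\end{equation}
For $S=\emptyset$ we set $\dist(b,S)=+\infty$ and let $n(b,S)$ be any unit vector.

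We work in the usual oracle model. An algorithm knows $C$, $L$, $D$ and $\eps$, it has access to $F$ through evaluations, and its cost is the number of these evaluations. Rescaling $x$ by $1/D$ and $F$ by $1/(LD)$ divides the gap by $LD^2$. In Sections \ref{sec:lemmas} and \ref{sec:algorithm} we therefore assume that
\begin{equation}\label{normal}
\eqref{LD}\text{ holds with }L=D=1,\qquad 0<\eps\le\tfrac12 .
\end{equation}
The function $\Gap$ is then Lipschitz continuous with constant $1$.

\begin{Example}\label{ex:norate}
Let $H=\R$, $C=[0,1]$ and $F(x)=\nu+(\frac14-|x-\frac14|)_+$ with $0<\nu\le\frac14$. This operator is positive, hence pseudo-monotone, and \eqref{LD} holds with $L=D=1$. At every $x\in[\frac12,1]$ the primal gap is at most $\nu$, whereas $\Gap(x)\ge F(\frac14)(x-\frac14)\ge\frac1{16}$. Start \eqref{FBF} at $x_0=1$, with $\lambda\in(0,1)$ and $\rho_n\in[0,2)$. Then $x_n$ and $y_n$ stay in $[\frac12,1]$ for all $n\le\frac1{4\nu}-1$, and so does every average of them. Since $\nu$ is arbitrary, no rate for the gap holds uniformly over the class.
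\end{Example}

\section{Quantitative consequences of pseudo-monotonicity}\label{sec:lemmas}

In this section $F$ is pseudo-monotone on $H$. We first show that a large gap at $x$ is caused by many points $w$ at once. Lipschitz continuity alone provides a ball of such points, with a radius of order $\eps$.

\begin{Lemma}\label{lem:ball}
Let $x,w\in C$ satisfy $\ip{F(w)}{x-w}\ge\eps$, and let $w'\in B(w,\eps/6)$. Then
$$\ip{F(w')}{x-w'}\ge\frac\eps2\qquad\text{and}\qquad\ip{F(z)}{z-w'}\ge0\quad\forall z\in B(x,\eps/4).$$
In particular, $\ip{F(z)}{z-w}\ge\frac\eps6\|F(z)\|$ for all $z\in B(x,\eps/4)$.
\end{Lemma}

\begin{proof}
We have $\|F(w')\|\le2$, hence
$$\ip{F(w')}{x-w'}\ge\eps-\|F(w')-F(w)\|\,\|x-w\|-\|F(w')\|\,\|w'-w\|\ge\frac\eps2 .$$
For $z\in B(x,\eps/4)$ this gives $\ip{F(w')}{z-w'}\ge0$, and pseudo-monotonicity yields $\ip{F(z)}{z-w'}\ge0$. The last statement follows by minimizing over $w'$.
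\end{proof}

If two directions are discarded, then pseudo-monotonicity provides a disc whose radius can be as large as a multiple of $\sqrt\eps$.

\begin{Lemma}\label{lem:disc}
Let $x,w\in C$ satisfy $\ip{F(w)}{x-w}\ge\eps$. Set $g:=\|F(w)\|\in[\eps,1]$ and $p:=w+\frac g8(x-w)\in C$. If $h$ is orthogonal to $F(w)$ and $F(p)$ and $\|h\|\le\sqrt{g\eps}/12$, then $w':=p+h$ satisfies
$$\ip{F(w')}{x-w'}\ge\frac{\eps}{10}\qquad\text{and}\qquad\|F(w')\|\le2g.$$
\end{Lemma}

\begin{proof}
Set $\tau:=g/8$, $t:=\eps/32$, $a:=F(w)/g$ and $\tilde w:=w+ta$. Then $t\le\tau$, $tg=\tau\eps/4$, $\|h\|\le\tau$ and $\|h\|^2\le\tau\eps/16$. Since $\|w'-w\|\le2\tau=g/4$, we have $\|F(w')\|\le2g$ and $\ip{F(w')}{a}\ge3g/4$. Moreover,
$$|\ip{F(w')}{h}|=|\ip{F(w')-F(p)}{h}|\le\|h\|^2 .$$
The vector $w'-\tilde w=\tau(x-w)+h-ta$ has norm at most $3\tau$, and $\|F(\tilde w)-F(w)\|\le t$. Therefore
$$\ip{F(\tilde w)}{w'-\tilde w}\ge\tau\eps-tg-3\tau t>0 .$$
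By pseudo-monotonicity, $\ip{F(w')}{w'-\tilde w}\ge0$. It follows that
$$\tau\ip{F(w')}{x-w}\ge t\ip{F(w')}{a}-\ip{F(w')}{h}\ge\frac{3\tau\eps}{16}-\frac{\tau\eps}{16}=\frac{\tau\eps}8 .$$
Finally, $x-w'=(1-\tau)(x-w)-h$, so $\ip{F(w')}{x-w'}\ge\frac{7\eps}{64}-\frac{\eps}{144}\ge\frac\eps{10}$.
\end{proof}

The next lemma takes the place of the monotonicity inequality. It compares the sizes of inner products, although the hypothesis on $F$ concerns only their signs. It can be read as a quantitative form of proper quasi-monotonicity (\cite{DaniilidisHadjisavvas}) on triangles.

\begin{Lemma}[three-point inequality]\label{lem:three}
Let $x,z,w\in H$, $s>0$ and $\mu\ge0$ satisfy
$$\ip{F(x)}{z-x}\ge\mu s\qquad\text{and}\qquad\ip{F(x)}{w-x}\ge-\mu .$$
Then $\ip{F(z)}{z-x}\ge0$. If, in addition, $\ip{F(z)}{w-z}>0$, then $\ip{F(w)}{w-z}>0$ and
\begin{equation}\label{three}
\ip{F(z)}{z-x}\,\ip{F(w)}{w-z}\ \ge\ s\,\ip{F(z)}{w-z}\,\ip{F(w)}{x-w}.
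\end{equation}
\end{Lemma}

\begin{proof}
Denote the four inner products in \eqref{three}, from left to right, by $A$, $N$, $E$ and $\Delta$. Pseudo-monotonicity gives $A\ge0$, and it shows that $N\le0$ implies $E\le0$. Let $E>0$, so that $N>0$. If $\Delta\le0$, then \eqref{three} is clear. Let $\Delta>0$. Then $\mu>0$, since otherwise $\ip{F(x)}{w-x}\ge0$ would give $\Delta\le0$.

By Proposition \ref{prop:exist}, applied to the convex hull of $x,z,w$, there is a convex combination $p=t_1x+t_2z+t_3w$ with $\ip{F(v)}{v-p}\ge0$ for $v\in\{x,w,z\}$. In this order, the three inequalities yield
$$t_3\ge s\,t_2,\qquad t_2N\ge t_1\Delta,\qquad t_1A\ge t_3E .$$
If $t_1=0$, then $t_3=0$ and $t_2=0$, which is impossible. Hence $t_1>0$, and
$$t_1AN\ge t_3EN\ge s\,t_2NE\ge s\,t_1\Delta E$$
proves \eqref{three}.
\end{proof}

\section{A cutting algorithm with averaging over scales}\label{sec:algorithm}

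Unless stated otherwise, $F$ is pseudo-monotone on $H$. All evaluations take place in $C$. If one of them returns $F(z)=0$, then $z$ solves \eqref{VI} and the whole method stops with output $z$.

\begin{Definition}
For a finite set $Z\subseteq C$ let
$$V(Z):=\{q\in C:\ \ip{F(z)}{z-q}\ge0\ \ \forall z\in Z\}.$$
A point $q\in C$ is \emph{$(\alpha,m)$-deep for $Z$} if there is an orthogonal projector $P$ on $H$ with $\dim\ker P\le m$ such that
$$\ip{F(z)}{z-q}\ge\alpha\|PF(z)\|\quad\forall z\in Z.$$
A \emph{node} is a quadruple $(b,r,Z,n)$ consisting of a center $b\in C$, a radius $r>0$, a finite set $Z\subseteq C\cap B(b,3r)$ on which $F$ has been evaluated, and a unit vector $n$.
\end{Definition}

The plan is as follows. We construct nodes whose half-space $\ip{n}{\cdot-b}\ge r$ contains all sufficiently deep points. If a slightly larger half-space contains all of $V(Z)$, then the node helps to locate solutions of the problem restricted to balls. Otherwise we keep a point of $V(Z)$ which lies outside it. We then average such restricted solutions, one for each scale. If the average had a large gap, then Lemmas \ref{lem:disc} and \ref{lem:three} would produce a deep point outside the half-space of a node.

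Fix positive integers $K$ and $M$ with
\begin{equation}\label{KM}
2^K\ge\frac{10^8KM}{\eps},\qquad M\ge8(K+3)\ln\Bigl(1+\frac{450M^5}{\eps^2}\Bigr).
\end{equation}
To this end, take $M=\lceil c_0\ln^2(1/\eps)\rceil$ and the least $K$ satisfying the first inequality. Then $K=O(\ln(M/\eps))$, so the second inequality holds for a sufficiently large absolute constant $c_0$. Thus
\begin{equation}\label{sizes}
K=O(\ln(1/\eps)),\qquad M=O(\ln^2(1/\eps)),\qquad 2^K=O(KM/\eps).
\end{equation}
We also set
$$\sigma:=\frac1{4K},\qquad\theta:=\frac{\sigma}{10},\qquad\kappa:=\frac1{2(1-\sigma)},\qquad\gamma:=\frac1{3000K^2}.$$
Notice that $\frac12<\kappa\le\frac23$ and $\kappa^K\le2^{1-K}$.

The first routine produces the nodes of the smallest scale. For a positive definite operator $G$ we write $\|x\|_G^2:=\ip{Gx}{x}$, and we set $(v\otimes v)x:=\ip{v}{x}v$.

\begin{algo}[the leaf with center $b\in C$ and radius $r\le\eps/12$]\label{alg:leaf}\

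\textbf{Initialization:} Set $T=M^2$, $\beta=1/(2M)$, $z_1=b$ and $G_1=I$.

\textbf{Step 1:} For $t=1,\dots,T$ compute
$$v_t=\frac{F(z_t)}{\|F(z_t)\|_{G_t^{-1}}},\qquad G_{t+1}=G_t+\beta\,v_t\otimes v_t,$$
and let $z_{t+1}$ be the projection of $z_t-4\beta rG_{t+1}^{-1}v_t$ onto $C\cap B(b,2r)$ in the norm $\|\cdot\|_{G_{t+1}}$. Set $Z=\{z_1,\dots,z_T\}$.

\textbf{Step 2:} If no point of $C$ is $(\eps/6,0)$-deep for $Z$, then STOP the whole method with output $b$.

\textbf{Step 3:} Return the node $(b,r,Z,n(b,S))$, where
$$S=\Bigl\{q\in V(Z):\ \sum_{t=1}^T\ip{v_t}{z_t-q}\ge5rT\Bigr\}.$$
\end{algo}

\begin{Lemma}\label{lem:leaf}
If Algorithm \ref{alg:leaf} stops in Step 2, then $\Gap(b)\le\eps$. Otherwise it returns a well-defined node $(b,r,Z,n)$, and $\ip{n}{q-b}\ge r$ for every $q$ which is $(20Mr,K+3)$-deep for $Z$.
\end{Lemma}

\begin{proof}
Since $Z\subseteq B(b,\eps/4)$, the first statement follows from Lemma \ref{lem:ball}. Assume that some $w_0\in C$ is $(\eps/6,0)$-deep for $Z$, and write $s_t(q):=\ip{v_t}{z_t-q}$.

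Let $q\in V(Z)\cap B(b,2r)$ and $d_t:=\|z_t-q\|_{G_t}$. We have $0\le s_t(q)\le d_t$ and $\|v_t\|_{G_{t+1}^{-1}}\le1$. Since projections are nonexpansive,
$$d_{t+1}^2\le d_t^2+\beta s_t(q)^2-8\beta r\,s_t(q)+16\beta^2r^2 .$$
As long as $d_t\le4r$, this gives $d_{t+1}^2\le d_t^2+16\beta^2r^2$. From $d_1\le2r$ and $\beta^2T=\frac14$ we obtain by induction that $s_t(q)\le d_t\le4r$ for all $t\le T$. Hence the convex and closed set $S$ does not meet $B(b,2r)$, and \eqref{sep} yields
\begin{equation}\label{leafsep}
\ip{n}{q'-b}\ge2r\quad\forall q'\in S .
\end{equation}

Now let $q$ be $(20Mr,K+3)$-deep, with projector $P$, and set $q':=(1-r)q+rw_0\in V(Z)$. Since $\|q'-q\|\le r$, by \eqref{leafsep} it is enough to show that $q'\in S$. We have
\begin{equation}\label{leafmargin}
s_t(q')\ge10Mr\|Pv_t\|+\frac{r\eps}{6}\|v_t\|\quad\forall t\le T.
\end{equation}
If $\|v_t\|\ge30T/\eps$ for some $t$, then $q'\in S$ follows at once. Otherwise, restrict the operators $G_t$ to the finite dimensional invariant subspace $\ker P+\operatorname{span}\{v_1,\dots,v_T\}$. Each update multiplies the determinant by $1+\beta$. Hadamard's inequality, in an orthonormal basis which extends one of $\ker P$, gives
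$$\frac{3M}8\le T\ln(1+\beta)=\ln\det G_{T+1}\le(K+3)\ln\Bigl(1+\frac{450M^5}{\eps^2}\Bigr)+\beta\sum_{t=1}^T\|Pv_t\|^2 .$$
By \eqref{KM}, $\sum_t\|Pv_t\|^2\ge M^2/2$, hence $\sum_t\|Pv_t\|\ge M/2$. Summing \eqref{leafmargin} we get $\sum_ts_t(q')\ge5rT$.
\end{proof}

Leaves are combined into larger nodes. At most four nodes are needed in order to almost double the radius, and this is the origin of the exponent $2$ in \eqref{main}.

\begin{algo}[the tree with a given center in $C$ and radius $\rho\le2$]\label{alg:tree}
The nodes of level $k\in\{0,\dots,K\}$ have radius $\rho\kappa^k$. The root has level $0$ and the given center. Nodes of level $K$ are built by Algorithm \ref{alg:leaf}. A node of level $k<K$, with center $b$ and radius $r$, is built as follows.

\textbf{Initialization:} Set $\Pi_0=C$ and $i=1$.

\textbf{Step 1:} Set $b_i=P_{\Pi_{i-1}}(b)$. Build a node $(b_i,\kappa r,Z_i,n_i)$ of level $k+1$, called a \emph{child}, and set
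$$\Pi_i=\{q\in\Pi_{i-1}:\ \ip{n_i}{q-b_i}\ge r/2\}.$$

\textbf{Step 2:} If $\dist(b,\Pi_i)\ge r$, return $(b,r,Z_1\cup\dots\cup Z_i,n(b,\Pi_i))$. Otherwise increase $i$ by one and go to \textbf{Step 1}.
\end{algo}

\begin{Proposition}\label{prop:tree}
Building a tree of radius $\rho\le2$ takes at most $4^KM^2$ evaluations of $F$. Unless the whole method stops, every node $(b,r,Z,n)$ of the tree has the following properties.
\begin{itemize}
\item[(i)] If $q$ is $(10^{-4}\theta\rho\eps,K+3)$-deep for $Z$, then $\ip{n}{q-b}\ge r$.
\item[(ii)] Every child satisfies $Z_i\subseteq Z$ and $B(b_i,3\kappa r)\subseteq B(b,3r)$.
\item[(iii)] If the node is not a leaf and $y\in C$ satisfies $\ip{n}{y-b}<r$, then $\ip{n_i}{y-b_i}<(1-\sigma)\kappa r$ for some child.
\end{itemize}
\end{Proposition}

\begin{proof}
Every point of $\Pi_i$ lies in $\Pi_{i-1}$ and has distance at least $r/2$ from $b_i$. By \eqref{proj}, $\dist(b,\Pi_i)^2\ge ir^2/4$. Thus a node has at most four children, which proves the bound on the number of evaluations.

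Statement (ii) follows from $\|b_i-b\|<r$ and $\kappa\le\frac23$. It also shows that $Z\subseteq B(b,3r)$, as required of a node. In (iii), \eqref{sep} shows that $y$ does not belong to the last set $\Pi_i$, and it remains to note that $r/2=(1-\sigma)\kappa r$.

By \eqref{KM}, the radius of the leaves satisfies $\rho\kappa^K\le\eps/12$ and
$$20M\rho\kappa^K\le40M\rho2^{-K}\le10^{-4}\theta\rho\eps .$$
So (i) holds for leaves by Lemma \ref{lem:leaf}. A point which is deep for $Z$ is deep for each $Z_i$, with the same parameters. By induction it lies in the last set $\Pi_i$, and (i) follows from \eqref{sep}.
\end{proof}

\begin{Definition}
A \emph{witness} of a tree with root $(b,\rho,Z,n)$ is a point $y\in V(Z)$ with $\ip{n}{y-b}<(1-\sigma)\rho$.
\end{Definition}

Whether a witness exists can be decided without further evaluations of $F$. The next routine uses trees without a witness to approximate a point $x$ to which Lemma \ref{lem:three} applies.

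\begin{algo}[the search around $c\in C$ at scale $s\le2$]\label{alg:search}\

\textbf{Initialization:} Set $a_0=c$, $j=0$ and $R_i=2^{-i}\cdot8s$ for all $i\ge0$.

\textbf{Step 1:} Set $\Pi=C$ and $p=a_j$.

\textbf{Step 2:} While $\|p-a_j\|\le(1-3\gamma)R_j$, repeat the following. Build a tree with root $(p,\gamma R_j,Z,n)$. If it has a witness, then INTERRUPT the search and report this tree. Otherwise replace $\Pi$ by $\{q\in\Pi:\ip{n}{q-p}\ge\gamma R_j/2\}$, and then replace $p$ by $P_\Pi(a_j)$.

\textbf{Step 3:} Set $p_j=p$. If $j=K$, return $\hat x=p_K$. Otherwise set $a_{j+1}=(a_j+p_j)/2$, increase $j$ by one and go to \textbf{Step 1}.
\end{algo}

\begin{Proposition}\label{prop:search}
Algorithm \ref{alg:search} is well defined and builds $O(K^5)$ trees, each of radius at most $s/2$. If it returns $\hat x$, then $\hat x\in C\cap B(c,8s)$, and there exist $x\in C\cap B(c,8s)$ and $\mu\ge0$ such that $\|x-\hat x\|\le2^{-K}s$ and
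\begin{equation}\label{exit}
\ip{F(x)}{z-x}\ge\mu s\quad\forall z\in C\cap B(c,3s),\qquad\ip{F(x)}{w-x}\ge-\mu\quad\forall w\in C.
\end{equation}
\end{Proposition}

\begin{proof}
Let $\xi_j$ be a solution of VI($F,C\cap B(a_j,R_j)$). All evaluations of stage $j$ take place in $C\cap B(a_j,R_j)$. By Proposition \ref{prop:exist}, $\xi_j\in V(Z)$ for every tree of this stage. As long as these trees have no witness, it follows that $\xi_j\in\Pi$. Hence $\Pi\neq\emptyset$ and $\|p-a_j\|\le R_j$. By \eqref{proj}, each pass through Step 2 increases $\|p-a_j\|^2$ by at least $\gamma^2R_j^2/4$. So a stage builds $O(\gamma^{-2})=O(K^4)$ trees, of radius at most $8\gamma s\le s/2$.

Assume that the search returns a point. We have $a_{j+1}\in C$ and $B(a_{j+1},R_{j+1})\subseteq B(a_j,R_j)$. Therefore $\xi_j$ also belongs to the sets $\Pi$ of stage $j+1$. Set $\omega:=\sqrt{6\gamma}\le\frac1{22K}$. The stopping rule in Step 2 and \eqref{proj} give
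\begin{equation}\label{loc}
\|p_j-a_j\|^2\ge(1-\omega^2)R_j^2,\qquad\|\xi_j-p_j\|\le\omega R_j .
\end{equation}
For $j<K$ the parallelogram law yields
$$\|\xi_j-a_{j+1}\|^2=\tfrac12\|\xi_j-a_j\|^2+\tfrac12\|\xi_j-p_j\|^2-\tfrac14\|p_j-a_j\|^2\le(1+3\omega^2)R_{j+1}^2 .$$
Using \eqref{proj} in stage $j+1$ we get $\|\xi_j-p_{j+1}\|\le2\omega R_{j+1}$, and thus
\begin{equation}\label{drift}
\|p_{j+1}-p_j\|\le4\omega R_{j+1}.
\end{equation}
Let $e_j:=(p_j-a_j)/R_j$. Since $p_j-a_{j+1}=R_{j+1}e_j$, \eqref{drift} says that $\|e_{j+1}-e_j\|\le4\omega$.

Set $x:=\xi_K$ and $e:=(x-a_K)/R_K$. Then $\|e\|\le1$, and by \eqref{loc} and \eqref{drift}
$$\|x-\hat x\|\le\omega R_K\le2^{-K}s,\qquad\|e-e_0\|\le(4K+1)\omega,\qquad\|x-p_0\|\le5\omega R_0 .$$
For $z\in B(c,3s)$ we have $x-z=R_0e_0+(x-p_0)+(c-z)$, hence
\begin{equation}\label{outward}
\ip{e}{x-z}\ge8s\bigl(1-(4K+7)\omega\bigr)-3s\ge s .
\end{equation}
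The set $C$ meets the interior of $B(a_K,R_K)$, so the normal cone of their intersection is the sum of the two normal cones (\cite{BauschkeCombettes}). Consequently there exists $\mu\ge0$ with $\ip{F(x)+\mu e}{q-x}\ge0$ for all $q\in C$. Together with \eqref{outward} and $\operatorname{diam}C\le1$, this proves \eqref{exit}.
\end{proof}

We can now state the method.

\begin{algo}\label{alg:main}\

\textbf{Initialization:} Build a tree of radius $2$ with any center in $C$, and make it the current tree.

\textbf{Step 1:} Let $(b_0,r_0,Z_0,n_0)$ be the root of the current tree, $\rho=r_0$, and let $y_0$ be a witness. If $\rho\le\eps/12$, then STOP with output $b_0$.

\textbf{Step 2:} For $k=0,\dots,K$ do the following. Run the search around $b_k$ at scale $r_k$. If it is interrupted, make the reported tree the current tree and go to \textbf{Step 1}. Otherwise denote its result by $\hat x_k$ and set
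$$y_{k+1}=(1-\theta)y_k+\theta\hat x_k .$$
If $k<K$, choose a child $(b_{k+1},r_{k+1},Z_{k+1},n_{k+1})$ of $(b_k,r_k,Z_k,n_k)$ with
$$\ip{n_{k+1}}{y_{k+1}-b_{k+1}}<(1-\sigma)r_{k+1}.$$

\textbf{Step 3:} STOP with output
$$\bar x=\frac{\sum_{k=0}^Kr_k\hat x_k}{\sum_{k=0}^Kr_k}.$$
\end{algo}

The algorithm is well defined. The first tree has a witness: every solution of \eqref{VI} is one, because $\operatorname{diam}C\le1<2(1-\sigma)$. In Step 2, the inequality
\begin{equation}\label{witness}
\ip{n_k}{y_k-b_k}<(1-\sigma)r_k
\end{equation}
and $\hat x_k\in B(b_k,8r_k)$ give $\ip{n_k}{y_{k+1}-b_k}<(1-\sigma+8\theta)r_k<r_k$. So the required child exists by Proposition \ref{prop:tree}(iii), and \eqref{witness} holds for all $k\le K$.

The following proposition is the core of the analysis.

\begin{Proposition}\label{prop:core}
If Algorithm \ref{alg:main} reaches Step 3, then $\Gap(\bar x)\le2\eps$.
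\end{Proposition}

\begin{proof}
Let $x_j$ be the point which Proposition \ref{prop:search} associates with $\hat x_j$, and set
$$\tilde x:=\frac{\sum_{j=0}^Kr_jx_j}{\sum_{j=0}^Kr_j}\in C,\qquad\text{where }r_j=\rho\kappa^j .$$
Since $\|\tilde x-\bar x\|\le2^{-K}\rho\le\eps$, it suffices to prove that $\Gap(\tilde x)\le\eps$. Suppose, to the contrary, that $\ip{F(w)}{\tilde x-w}\ge\eps$ for some $w\in C$. Let $g$ and $p$ be given by Lemma \ref{lem:disc} for the pair $\tilde x,w$. Let $P$ be the projector onto the orthogonal complement of the $K+3$ vectors $F(w),F(p),F(x_0),\dots,F(x_K)$.

We first select a scale. Set $\delta:=\eps/(20g)\in[\frac\eps{20},\frac1{20}]$, and let $k$ be the first index with $r_k\le\rho\sqrt\delta/10$. By \eqref{KM} we have $1\le k\le K$. Since $\kappa>\frac12$ and $\rho\le2$,
\begin{equation}\label{scale}
r_k\ge\frac{\rho\sqrt\delta}{20}\qquad\text{and}\qquad42r_k^2\le\rho\delta .
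\end{equation}

We claim that for every $z\in Z_k$ and every $h$ in the range of $P$ with $\|h\|\le\sqrt{g\eps}/12$
\begin{equation}\label{claim}
\sum_{j<k}\ip{F(z)}{z-x_j}+r_k\ip{F(z)}{z-p-h}\ge0 .
\end{equation}
Set $w':=p+h$ and let $j<k$. By Proposition \ref{prop:tree}(ii), $z\in C\cap B(b_j,3r_j)$. Moreover, $p\in C$ and $h\perp F(x_j)$. Thus \eqref{exit} shows that Lemma \ref{lem:three} applies to $x_j,z,w'$ with $s=r_j$. In particular,
\begin{equation}\label{valid}
\ip{F(z)}{z-x_j}\ge0\quad\forall j<k,
\end{equation}
which proves \eqref{claim} when $E:=\ip{F(z)}{w'-z}\le0$.

Let $E>0$, and consider the affine function
$$\ell(u):=\frac1{2g}\ip{F(w')}{u-w'} .$$
By Lemma \ref{lem:disc}, it is Lipschitz continuous with constant $1$ and $\ell(\tilde x)\ge\delta$. By Lemma \ref{lem:three}, $N:=-\ell(z)>0$ and
\begin{equation}\label{coarse}
N\ip{F(z)}{z-x_j}\ge E\,r_j\,\ell(x_j)\quad\forall j<k .
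\end{equation}
For $j\ge k$, both $z$ and $b_j$ lie in $B(b_k,3r_k)$, and $\|x_j-b_j\|\le8r_k$. Hence $\ell(x_j)\le14r_k-N$. Since $r_k\le\sum_{j\ge k}r_j\le3r_k$, we obtain
$$\rho\delta\le\sum_{j=0}^Kr_j\ell(x_j)\le\sum_{j<k}r_j\ell(x_j)+42r_k^2-r_kN .$$
By \eqref{scale}, $\sum_{j<k}r_j\ell(x_j)\ge r_kN$. Summing \eqref{coarse} over $j<k$ and dividing by $N$ proves \eqref{claim}.

We now turn \eqref{claim} into a deep point. Define
$$y^*:=(1-\theta)^ky_0+\sum_{j<k}\theta(1-\theta)^{k-1-j}x_j\in C .$$
Replacing each $x_j$ by $\hat x_j$ in this formula gives $y_k$. So $\|y^*-y_k\|\le2^{-K}\rho\le\theta r_k$, by \eqref{KM} and \eqref{scale}. The coefficient of each $x_j$ is at least $\theta/2$, and $y_0\in V(Z_0)\subseteq V(Z_k)$. With $\lambda:=\theta r_k/2\le1$, \eqref{valid} and \eqref{claim} therefore yield
$$\ip{F(z)}{z-y^*}+\lambda\ip{F(z)}{z-p}\ge\lambda\ip{F(z)}{h}$$
for all $z$ and $h$ as above. Set $q:=(y^*+\lambda p)/(1+\lambda)\in C$. Maximizing over $h$ and using \eqref{scale}, we get
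$$\ip{F(z)}{z-q}\ge\frac{\theta r_k}{4}\cdot\frac{\sqrt{g\eps}}{12}\,\|PF(z)\|\ge\frac{\theta\rho\eps}{960\sqrt{20}}\,\|PF(z)\|\quad\forall z\in Z_k .$$
The unknown quantity $g$ has cancelled, and $q$ is $(10^{-4}\theta\rho\eps,K+3)$-deep for $Z_k$. Proposition \ref{prop:tree}(i) gives $\ip{n_k}{q-b_k}\ge r_k$. On the other hand, $\|q-y_k\|\le\lambda+\theta r_k\le\sigma r_k$, so \eqref{witness} gives $\ip{n_k}{q-b_k}<r_k$. This contradiction completes the proof.
\end{proof}

Our main result follows.

\begin{Theorem}\label{thm:main}
Assume \eqref{normal} and that $F$ is pseudo-monotone on $H$. Then Algorithm \ref{alg:main} stops after
$$O\Bigl(\frac1{\eps^2}\ln^{17}\frac1\eps\Bigr)$$
evaluations of $F$, and its output $x\in C$ satisfies $\Gap(x)\le2\eps$. The implied constant is absolute.
\end{Theorem}

\begin{proof}
Each interruption at least halves the radius of the current tree, so Step 1 is visited $O(K)$ times. Between two visits there are at most $K+1$ searches. By Propositions \ref{prop:tree} and \ref{prop:search}, the total number of evaluations is $O(K^74^KM^2)$. By \eqref{sizes}, this is $O(K^9M^4\eps^{-2})$, which is the asserted bound.

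An output in a leaf or in Step 3 is covered by Lemma \ref{lem:leaf} and Proposition \ref{prop:core}, respectively. Assume that the algorithm stops in Step 1 and that $\Gap(b_0)>\eps$. Since $Z_0\subseteq B(b_0,\eps/4)$, Lemma \ref{lem:ball} provides a point $w\in C$ which is $(\eps/6,0)$-deep for $Z_0$. Then $q:=(1-\theta\rho)y_0+\theta\rho w$ is $(\theta\rho\eps/6,0)$-deep for $Z_0$, while $\ip{n_0}{q-b_0}<(1-\sigma+\theta)\rho<\rho$. This contradicts Proposition \ref{prop:tree}(i).
\end{proof}

In finite dimensions one scale is enough, and pseudo-monotonicity is needed only on $C$.

\begin{Theorem}\label{thm:finite}
Assume \eqref{normal}, that $\dim H=d<+\infty$, and that $F$ is pseudo-monotone on $C$. Then a deterministic algorithm finds $x\in C$ with $\Gap(x)\le2\eps$ after $O(d\ln^7(1/\eps))$ evaluations of $F$.
\end{Theorem}

\begin{proof}
We replace the tree with center $b$ and radius $\rho\le2$ by a single node, built by the method of centers of gravity in the affine hull of $C$. Set $\alpha:=\theta\rho\eps^2/24$ and $Q_0:=C\cap B(b,\rho)$. Evaluate $F$ at the centroid $z$ of $Q_i$. If $F(z)$ is orthogonal to $C-z$, then $z$ solves \eqref{VI} and we stop. Otherwise set $Q_{i+1}:=\{q\in Q_i:\ip{F(z)}{z-q}\ge0\}$.

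By Gr\"unbaum's theorem \cite{Grunbaum}, a cut through the centroid leaves at most the fraction $1-1/\mathrm e$ of the volume. After $O(d\ln(1/\alpha))$ steps, the set $Z$ of the centroids therefore satisfies $\operatorname{vol}(Q_0\cap V(Z))<\alpha^d\operatorname{vol}(Q_0)$. The set
$$S:=\{q\in C:\ (1-\alpha)q+\alpha C\subseteq V(Z)\}$$
is convex and closed. It does not meet $Q_0$, since for $q\in S\cap Q_0$ we would have $(1-\alpha)q+\alpha Q_0\subseteq Q_0\cap V(Z)$. We return the node $(b,\rho,Z,n)$ with $n=n(b,S)$, and we define witnesses as before.

Run Algorithm \ref{alg:main} with these nodes in place of trees. In Step 2 perform only the search for $k=0$, and output its result $\hat x$ if it is not interrupted. The proof of Proposition \ref{prop:search} applies without change. There are $O(K)$ searches, all at scales larger than $\eps/12$, so $\ln(1/\alpha)=O(K)$ for every node. The total number of evaluations is $O(dK^7)$.

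Let $(b,\rho,Z,n)$ be the last current node and $y$ its witness. If the algorithm stops in Step 1, set $x:=b$ and $y^*:=y$. If it outputs $\hat x$, let $x$ be the point from Proposition \ref{prop:search} and $y^*:=(1-\theta)y+\theta x$. In both cases $y^*\in V(Z)$ and $\ip{n}{y^*-b}<(1-2\theta)\rho$, and it suffices to show that $\Gap(x)\le\eps$.

Suppose that $\ip{F(w)}{x-w}\ge\eps$ for some $w\in C$. For $u\in C$ set $w':=w+\frac\eps6(u-w)\in C$, and let $t:=\theta\rho\eps/4$. We claim that
\begin{equation}\label{homothety}
(1-t)y^*+tw'\in V(Z).
\end{equation}
We apply Lemmas \ref{lem:ball} and \ref{lem:three} only to points of $C$, and for such points their proofs use pseudo-monotonicity only on $C$. In the first case, Lemma \ref{lem:ball} gives $w'\in V(Z)$, and \eqref{homothety} follows. In the second case it gives $\ip{F(w')}{x-w'}\ge\eps/2$. Since $\ip{F(w')}{w'-z}\le1$, Lemma \ref{lem:three} yields
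$$\ip{F(z)}{z-x}+\frac{\rho\eps}{2}\ip{F(z)}{z-w'}\ge0\quad\forall z\in Z .$$
Hence $(y^*+2tw')/(1+2t)\in V(Z)$. As $t\le2t/(1+2t)$, \eqref{homothety} follows by convexity.

Since $\alpha=t\eps/6$, the point in \eqref{homothety} equals $(1-\alpha)q+\alpha u$, where
$$q:=\frac{(1-t)y^*+(t-\alpha)w}{1-\alpha}\in C$$
does not depend on $u$. Thus $q\in S$ and $\ip{n}{q-b}\ge\rho$. But $\|q-y^*\|\le t\le\theta\rho$, so $\ip{n}{q-b}<\rho$, a contradiction.
\end{proof}

\begin{Example}\label{ex:games}
Consider a game in which player $i$ chooses $x_i\in C_i$ and minimizes a cost $f_i(x)$ which is differentiable in $x_i$. Let $C=\prod_iC_i$ and $F=(\nabla_{x_i}f_i)_i$, and assume \eqref{normal}. Let $x\in C$ satisfy $\Gap(x)\le\eps$, let $x'\in C$ differ from $x$ only in the component $i$, and set $w_t:=x+t(x'-x)$. Then
$$f_i(x)-f_i(x')=\int_0^1\frac{\ip{F(w_t)}{x-w_t}}{t}\,dt\le\int_0^1\min\Bigl\{1,\frac\eps t\Bigr\}\,dt=\eps\Bigl(1+\ln\frac1\eps\Bigr).$$
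Hence, for pseudo-monotone $F$, Theorems \ref{thm:main} and \ref{thm:finite} provide an $\eps$-Nash equilibrium at the same cost up to logarithmic factors, for any number of players and without evaluating the costs. One player corresponds to pseudo-convex minimization. Two players with $f_2=-f_1$ correspond to a minimax problem, whose duality gap is then at most $2\eps(1+\ln(1/\eps))$.
\end{Example}

\section{A lower complexity bound}\label{sec:lower}

The examples of pseudo-monotone operators in \cite[Example 2.1]{BCV} are products of a positive function and a monotone affine operator. Every product of a positive function and a monotone operator is pseudo-monotone, and we show that the bound \eqref{main} is already needed for such products. In this section an algorithm may evaluate $F$ anywhere in the space, and its output has to lie in $C$.

\begin{Theorem}\label{thm:lower}
Let $N\ge1$, $d\ge17N+1$, and let $C$ be the unit ball of $\R^d$. For every deterministic algorithm which makes at most $N$ evaluations there is an operator $F:\R^d\to\R^d$, pseudo-monotone on $\R^d$ and satisfying \eqref{LD} with $L=D=2$, for which the output $x$ satisfies
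$$\Gap(x)\ge\frac1{64\sqrt N}.$$
If $d\ge10^{11}N^5$, then for every randomized algorithm which makes at most $N$ evaluations there is such an operator for which this inequality holds with probability at least $1/2$.
\end{Theorem}

\begin{proof}
Set $m:=16N$, $\delta:=m^{-1/2}$, $\nu:=\delta/(24m)$ and $c_i:=\delta/2-6\nu i\in[\delta/4,\delta/2]$ for $i=1,\dots,m$. For orthonormal vectors $v_1,\dots,v_m$ define the unit vector $v:=\delta\sum_iv_i$ and the functions
$$f_t(y):=\max\Bigl\{2\|y\|-3,\ \max_{i\le t}\bigl(c_i-\ip{v_i}{y}\bigr)\Bigr\},\qquad f(y):=\max\Bigl\{f_m(y),\ -\frac\delta8\ip{v}{y}\Bigr\}.$$
They are convex and Lipschitz continuous with constant $2$. Therefore the operators $A_t:=I-\prox_{\nu f_t}$ and $A:=I-\prox_{\nu f}$ are monotone, nonexpansive and bounded in norm by $2\nu$ (\cite{BauschkeCombettes}). Let
$$F(x):=A(x)-\Bigl(\frac\delta8-\|x-v\|\Bigr)_+v .$$
This operator satisfies \eqref{LD} with $L=D=2$. On $B(v,\delta/4)$ we have $f_m\le-\delta/4<-\frac\delta8\ip{v}{\cdot}$, so $f$ is linear there. It follows that $A=-\frac{\nu\delta}8v$ on $B(v,\delta/8)$. Hence
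$$F(x)=\Bigl(1+\frac8{\nu\delta}\Bigl(\frac\delta8-\|x-v\|\Bigr)_+\Bigr)A(x)\quad\forall x\in\R^d,$$
and $F$ is pseudo-monotone on $\R^d$.

We may assume that the algorithm makes exactly $N$ evaluations. Answer its query number $t$, denoted by $x_t$, with $A_t(x_t)$, and call its output $x_{N+1}$. Then $x_t$ depends on the vectors $v_i$ only through $v_1,\dots,v_{t-1}$. Assume for the moment that
\begin{equation}\label{hidden}
|\ip{v_i}{x_t}|\le\nu\qquad\text{whenever }t\le N+1,\ t\le i\le m\text{ and }\|x_t\|\le5 .
\end{equation}

We show that $F(x_t)=A_t(x_t)$ for all $t\le N$. Let $y:=\prox_{\nu f_t}(x_t)$, so that $\|y-x_t\|\le2\nu$. If $\|x_t\|>5$, then $\|y\|>4$ and $f(y)=2\|y\|-3=f_t(y)$. If $\|x_t\|\le5$, then $|\ip{v_i}{y}|\le3\nu$ for all $i\ge t$. Thus $c_t-\ip{v_t}{y}$ is positive and is not smaller than $c_i-\ip{v_i}{y}$ for any $i>t$. This gives $f_m(y)=f_t(y)>0$ and
$$-\frac\delta8\ip{v}{y}=-\frac1{8m}\sum_{i=1}^m\ip{v_i}{y}\le\frac18f_m(y),$$
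so again $f(y)=f_t(y)$. Since $f\ge f_t$ everywhere, in both cases $y=\prox_{\nu f}(x_t)$. Moreover, $\|x_t-v\|\ge\delta-\nu>\delta/8$ in both cases. Hence $F(x_t)=A(x_t)=A_t(x_t)$.

Consequently $x_{N+1}\in C$ is the output of the algorithm for $F$. By \eqref{hidden} and the Cauchy--Schwarz inequality, $\ip{v}{x_{N+1}}\le\delta(\sqrt N+m\nu)\le\frac12$. Therefore
$$\Gap(x_{N+1})\ge\ip{F(v)}{x_{N+1}-v}=(1+\nu)\frac\delta8\bigl(1-\ip{v}{x_{N+1}}\bigr)\ge\frac\delta{16}=\frac1{64\sqrt N}.$$

It remains to ensure \eqref{hidden}. For a deterministic algorithm, choose successively $v_i$ orthogonal to $v_1,\dots,v_{i-1}$ and to all $x_t$ with $t\le\min\{i,N+1\}$. This is possible because $d\ge m+N+1$.

For a randomized algorithm, draw the orthonormal family uniformly at random. Condition on the randomness of the algorithm and on $v_1,\dots,v_{t-1}$. Then $x_t$ is fixed, and for $i\ge t$ the vector $v_i$ is uniformly distributed on the unit sphere of a subspace of dimension at least $d-m$. Hence the conditional expectation of $\ip{v_i}{x_t}^2$ is at most $\|x_t\|^2/(d-m)$. By Markov's inequality, \eqref{hidden} fails with probability at most $25m^2/((d-m)\nu^2)\le\frac12$. By Fubini's theorem there is a fixed family for which it fails with probability at most $\frac12$.
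\end{proof}

After rescaling, Theorems \ref{thm:main}, \ref{thm:finite} and \ref{thm:lower} together establish \eqref{main}.

\section{Conclusions and further research}\label{sec:conclusions}

For Lipschitz continuous pseudo-monotone variational inequalities on bounded sets, the number of evaluations needed to reach gap $\eps$ is $\min\{\dim H,(LD^2/\eps)^2\}$, up to logarithmic factors. The ergodic rate $O(1/N)$ of the monotone theory is thus out of reach for every method, and the forward-backward-forward method has no uniform rate for the gap. The rate $N^{-1/2}$ is attained, up to logarithms, by averaging over scales.

The upper bounds are statements about oracle complexity. Between two evaluations the algorithms solve auxiliary problems over intersections of $C$ with balls and half-spaces, and we have made no attempt to reduce the cost of these problems, the constants or the powers of the logarithm. It would be valuable to have a method with the same exponent which, like \eqref{FBF}, needs only one projection onto $C$ per iteration. We also leave open whether the logarithmic factors in Theorem \ref{thm:main} can be removed, and whether the bound on $\|F\|$ in \eqref{LD} can be dropped, as it can for monotone operators.

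\end{document}
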